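# Maximal bias of empirical risk and tight confidence bounds for the histogram classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the misclassification probability of the histogram classifier with $k$ cells can exceed its empirical risk, given the expected empirical risk. The maximal bias is obtained in closed form with relative error at most $8/(3k)$, and the exact structure of a worst distribution is established. We also find the sharp asymptotics for any number of classes. Finally, we construct a distribution-free confidence bound for the risk whose first two terms cannot be lowered as $k\to\infty$.

## 1 Introduction

A classifier makes fewer errors on its training sample than on new objects. Without a test sample, one needs to know how large the difference can be. The Vapnik–Chervonenkis estimates [1] answer this using only the complexity of the method. For a particular method one may ask for the exact answer.

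We consider the histogram classifier with $k$ cells and sample size $N$. The error of its empirical risk is known to be at most of order $\sqrt{k/N}$ [2, 3], and exact formulas are available when the distribution is given [4]. Kontorovich and Pinelis [5] found the exact minimax excess risk on a finite space. Rates for multiclass excess risk that depend on the error level are given, up to logarithms, in [6]. These works do not determine the worst bias at a given level of empirical risk.

That problem was studied by Nedelko [7, 8], whose work is the closest to ours. According to [8], for $N\ge k$ the maximal bias differs from an envelope of one-cell curves by less than $1/k$ plus one per cent of the envelope. The shape of the envelope and its approximate concavity were found numerically. We take from [8] the cell-by-cell approach, the Poisson approximation, and the idea of placing unused probability in one cell.

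Our results are the following.

- We prove an explicit upper bound on the maximal bias, attained up to $\min\{\frac{8}{3k}\cdot\text{bound},\ \frac1{2\sqrt{Nk}}\}$ (Theorem 1). The one per cent term disappears, and the error is small relative to the bias for every $N\ge k$.
- For all $N,k\ge2$ we describe an exactly worst distribution (Theorem 2). The distribution proposed in [8] turns out not to be worst at small positive levels of empirical risk.
- For any fixed number of classes we find the sharp constant in the maximal bias as $k$ and $N/k$ grow (Theorem 3).
- We give a confidence bound that is asymptotically valid uniformly over all distributions and all $N\ge k$, and is attained at every level of empirical risk (Theorem 4). In [8] confidence intervals are obtained by simulation.

The main tool is that, in a cell of fixed probability, the bias is a *convex* function of the expected empirical risk.

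## 2 Formulation of the problem

Let $c$ be a distribution on $\{1,\dots,k\}\times\{0,1\}$, and draw an i.i.d. sample of size $N\ge2$ from it. The histogram classifier takes the majority class in each cell. Ties, including empty cells, are resolved by independent fair coins.

Let $R$ be the misclassification probability of the resulting rule and $\tilde R$ its error frequency on the sample. Put $F=\mathsf ER$, $\tilde F=\mathsf E\tilde R$ and $M=N/k$. The maximal bias is
$$\hat S(\tilde F_0)=\max_{c:\ \tilde F(c)=\tilde F_0}\bigl(F(c)-\tilde F(c)\bigr).$$
The maximum exists by compactness whenever the level $\tilde F_0$ is attainable.

## 3 Histogram classifier

### 3.1 Description

Consider a cell of probability $\alpha$ in which class 1 has conditional probability $p$. We call $\gamma=N\alpha$ its *load* and $x=4p(1-p)$ its *noise*. The cell is *pure* if $x=0$ and *fair* if $x=1$. Cells of load zero are regarded as pure.

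Let $n$ be the number of sample points in the cell, and $H$ the number of class 1 points minus the number of class 0 points. Denote by $\rho$ and $\tilde\rho=(n-|H|)/2$ the contributions of the cell to $NR$ and $N\tilde R$. Put $r=\mathsf E\rho$, $\tilde r=\mathsf E\tilde\rho$ and $s=r-\tilde r$. Since $r=\frac12(\gamma-\mathsf EH\cdot\mathsf E\operatorname{sgn}H)$, we have
$$s=\tfrac12\mathsf E\bigl[(H-\mathsf EH)\operatorname{sgn}H\bigr].\tag{1}$$

A pure cell has $\tilde r=0$ and $s=u_N(\gamma)$, where
$$u_N(\gamma)=\frac\gamma2\Bigl(1-\frac\gamma N\Bigr)^N,\qquad \bar u_N=\max u_N=u_N\Bigl(\frac N{N+1}\Bigr)=\frac12\Bigl(\frac N{N+1}\Bigr)^{N+1}<\frac1{2e}.$$

A fair cell has $s=g_N(\gamma):=\frac12\mathsf E|H|\le\frac12\sqrt\gamma$ and $\tilde r=f_N(\gamma):=\gamma/2-g_N(\gamma)$. Write $v=1-\cos\omega$, and let $\langle\cdot\rangle$ denote the average over $\omega\in[0,\pi]$. For integer $l$ we have $|l|=\langle(1-\cos l\omega)/v\rangle$, so
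$$g_N(\gamma)=\frac12\Bigl\langle\frac{1-(1-\gamma v/N)^N}{v}\Bigr\rangle .\tag{2}$$

### 3.2 Expectations in one cell

Put $b_i=\binom{2i}i4^{-i}$ and $a_i=(b_{i-1}-b_i)/2=b_i/(2(2i-1))$.

**Lemma 1.** *For a fixed load $\gamma>0$, the bias $s$ is a nonnegative, nondecreasing, convex function of $\tilde r\in[0,f_N(\gamma)]$. In particular,*
$$s\le(1-\lambda)u_N(\gamma)+\lambda g_N(\gamma),\qquad\lambda=\tilde r/f_N(\gamma).\tag{3}$$

*Proof.* We expand in powers of $x$, as is customary for nearest neighbour errors [3]. Let $p\le1/2$, and let $w_n$ be the probability that $n$ points elect the less probable class. Conditioning on the last point gives
$$w_0=\tfrac12,\qquad w_{2m}=w_{2m-1},\qquad w_{2m+1}=w_{2m}-\tfrac12(1-2p)b_mx^m.\tag{4}$$
Hence, with $m=\lceil n/2\rceil$, a new object in the cell is misclassified with probability
$$p+(1-2p)w_n=\tfrac12-\tfrac12(1-x)\sum_{i<m}b_ix^i=\sum_{i=1}^ma_ix^i+\tfrac12b_mx^m .$$

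Now let this object take part in the vote. If $n=2m$, its error probability changes only when the other points are tied, and then falls from $1/2$ to $0$. If $n=2m-1$, it changes only when all $n+1$ points are tied, and then falls from $1$ to $1/2$. Each event has probability $b_mx^m$. So a training point with $n$ companions is misclassified with probability $\sum_{i=1}^ma_ix^i$.

A training point has $\mathrm{Bin}(N-1,\alpha)$ companions, and a new object has $\mathrm{Bin}(N,\alpha)$. Put $T_l=\mathsf P(\mathrm{Bin}(N-1,\alpha)\ge l)$, so that $\mathsf P(\mathrm{Bin}(N,\alpha)\ge l)=\alpha T_{l-1}+(1-\alpha)T_l$. Averaging gives
$$\tilde r=\gamma\sum_{i\ge1}a_iT_{2i-1}x^i,\qquad s=u_N(\gamma)+\gamma\sum_{i\ge1}a_iU_{2i-1}x^i,\tag{5}$$
where
$$U_l=\alpha(T_{l-1}-T_l)+l\bigl[\alpha(T_{l-1}-T_{l+1})+(1-\alpha)(T_l-T_{l+2})\bigr]\ge0 .$$

Binomial tails are log-concave. Thus, while $T_l>0$, the ratio $T_{l-1}/T_l$ is nondecreasing in $l$, and $T_{l+1}/T_l$ and $T_{l+2}/T_l$ are nonincreasing. Consequently $U_{l'}T_l\ge U_lT_{l'}$ for $l<l'$.

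We finish with the ratio argument of Biernacki and Krzyż [9]. Write the derivatives in $x$ as $s'=\sum A_ix^i$ and $\tilde r'=\sum B_ix^i$, where $B_0>0$. For $x<y$,
$$s'(y)\tilde r'(x)-s'(x)\tilde r'(y)=\sum_{i<j}(A_jB_i-A_iB_j)(x^iy^j-x^jy^i)\ge0 .$$
So $ds/d\tilde r$ is nonnegative and nondecreasing. ∎

We record three consequences of Lemma 1 and the bound $g_N\le\sqrt\gamma/2$:
$$s\le\frac{\sqrt\gamma}2,\qquad s\le\frac{\gamma e^{-\gamma}}2+\frac{\tilde r}{\sqrt\gamma-1}\quad(\gamma>1),\qquad s\le1+\sqrt{\tilde r}.\tag{6}$$
The third follows from the first if $\sqrt\gamma\le1+\sqrt{\tilde r}$, and from the second otherwise.

**Lemma 2.**

*(a) The function $f_N$ increases on $[0,N]$ and is strictly convex on $[0,N/2]$. Its tangent at any point of $[0,N/2]$ lies below it on all of $[0,N]$.*

*(b) The function $J_N(\gamma)=\gamma-f_N(\gamma)/f_N'(\gamma)$ increases on $(0,N/2]$, and $3\gamma/8\le J_N(\gamma)\le\gamma$ for $\gamma\le1$.*

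*Proof.* (a) By (2),
$$g_N'=\tfrac12\langle(1-\gamma v/N)^{N-1}\rangle,\qquad f_N''=\tfrac{N-1}{2N}\langle v(1-\gamma v/N)^{N-2}\rangle .$$
Since $0\le v\le2$, this proves everything except the tangent property on $[N/2,N]$ for odd $N=2m+1$.

In that case it suffices to show that $g_N$ lies below its tangent at $N/2$. The derivative $g_N'$ is convex, so on $[N/2,N]$ the difference between $g_N$ and this tangent is largest at an endpoint. From (2) and (5),
$$g_N(N/2)=\tfrac N2b_N,\qquad g_N'(N/2)=\tfrac12b_{N-1},\qquad g_N(N)=\tfrac N2b_m .$$
The inequality at $N$ therefore reads $b_m/b_{2m}\le(3m+1)/(2m+1)$. For $m=1,2$ it is $4/3\le4/3$ and $48/35\le7/5$. For $m\ge3$ we have $b_m/b_{2m}\le\sqrt2<10/7$, because $\sqrt m\,b_m$ increases.

(b) We have $J_N'=f_Nf_N''/(f_N')^2>0$. As $f_N(0)=f_N'(0)=0$, the ratio $J_N(\gamma)/\gamma$ is the mean of the probability density on $[0,1]$ proportional to $y\mapsto f_N''(\gamma y)$.

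For $a\le1$ put $W=(1-av/N)^{N-2}$, a nonincreasing function of $v$. Use $av\le2$, and then Chebyshev's association inequality for the probability measure $v\,d\omega/\pi$:
$$-\frac{f_N'''(a)}{f_N''(a)}\le\frac{\langle v^2W\rangle}{\langle vW\rangle}\le\langle v^2\rangle=\frac32 .$$
So for $\gamma\le1$ our density has a nondecreasing ratio to $e^{-3y/2}$. Its mean is therefore at least that of the truncated exponential law, which is $2/3-1/(e^{3/2}-1)>3/8$. ∎

### 3.3 Finding the maximal bias

Since $2\bar u_N<1/e<3/8$, there is a unique $\gamma_N\in(0,1)$ with $J_N(\gamma_N)=2\bar u_N$. Put $z_N=f_N(\gamma_N)$ and $\theta_N=g_N'/f_N'=1/(2f_N')-1$.

The curve $(f_N(a),g_N(a))$, $0<a\le N/2$, is increasing and concave. Its tangent at the point $a$ is the line $z\mapsto J_N(a)/2+\theta_N(a)z$. Let $\zeta_N$ be the minimum of these lines over $a\in[\gamma_N,N/2]$. Explicitly,
$$\zeta_N(z)=\begin{cases}\bar u_N+\theta_N(\gamma_N)\,z,&0\le z\le z_N,\\ g_N(f_N^{-1}(z)),&z_N\le z\le f_N(N/2),\end{cases}$$
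and $\zeta_N$ continues linearly beyond $f_N(N/2)$. It is increasing and concave.

**Theorem 1.** *Let $N\ge k\ge2$ and $z=M\tilde F_0$. If $0\le z\le f_N(M)$, then*
$$0\le\frac{\zeta_N(z)}M-\hat S(\tilde F_0)\le\frac{\zeta_N(\max(z,z_N))}N\le\min\Bigl\{\frac8{3k}\cdot\frac{\zeta_N(z)}M,\ \frac1{2\sqrt{Nk}}\Bigr\}.$$
*At every larger attainable level, $\hat S(\tilde F_0)=1/2-\tilde F_0$.*

*Proof. Upper bound.* The tangent property in Lemma 2(a) at the point $a$ is equivalent to
$$g_N(\gamma)\le J_N(a)/2+\theta_N(a)f_N(\gamma),\qquad 0\le\gamma\le N.$$
Thus $g_N(\gamma)\le\zeta_N(f_N(\gamma))$. Also $u_N(\gamma)\le\zeta_N(0)$. By (3) and concavity, every cell satisfies
$$s\le\zeta_N(\tilde r).\tag{7}$$
Since $\sum_j\tilde r_j=kz$, Jensen's inequality gives $N(F-\tilde F)\le k\zeta_N(z)$.

*Construction for $z\ge z_N$.* Take $k-1$ fair cells of load $\gamma=f_N^{-1}(z)\le M$. The last cell has load at least $\gamma$, so its noise can be chosen to give $\tilde r=z$. Its bias is nonnegative. Hence $\sum s_j\ge(k-1)\zeta_N(z)$.

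*Construction for $z<z_N$.* Write $kz=(l+\phi)z_N$ with an integer $l\le k-1$ and $0\le\phi<1$. Take $l$ fair cells of load $\gamma_N$ and $k-1-l$ pure cells of load $N/(N+1)$. The last cell has load at least $N-k+1>\gamma_N$, so we can give it $\tilde r=\phi z_N$. By linearity of $\zeta_N$ on $[0,z_N]$,
$$\sum s_j\ge l\zeta_N(z_N)+(k-1-l)\zeta_N(0)=k\zeta_N(z)-\zeta_N(\phi z_N).$$

This proves the middle inequality. The last one follows from
$$\zeta_N(z_N)\le\gamma_N/2\le\tfrac83\bar u_N\le\tfrac83\zeta_N(z),\qquad\zeta_N(\max(z,z_N))\le g_N(M)\le\sqrt M/2 .$$

*Larger levels.* By (4), always $F\le1/2$. Take a distribution of level $\tilde F_0$ and make all its cells fair. Then $F=1/2$ and $\tilde F\ge\tilde F_0$. Moving the loads continuously to $M$ brings $\tilde F$ to $f_N(M)/M<\tilde F_0$, so the level $\tilde F_0$ is met on the way. ∎

The next statement has no error term and also covers $N<k$.

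**Theorem 2.** *Let $N,k\ge2$ and $0\le M\tilde F_0\le f_N(M)$. The maximum $\hat S(\tilde F_0)$ is attained by a distribution in which*

1. *all cells but at most one are pure or fair;*
2. *all fair cells have the same load;*
3. *all pure cells but at most one have the same load.*

*Proof.* Fix the loads of a maximizer. By Lemma 1 the bias is convex on the polytope
$$\Bigl\{0\le\tilde r_j\le f_N(\gamma_j),\ \sum\tilde r_j=N\tilde F_0\Bigr\}.$$
It is therefore maximal at a vertex, and a vertex satisfies 1.

Suppose two fair cells have different loads. Their mean load is at most $N/2$. By Lemma 2(a), replacing both loads by the mean strictly lowers $\tilde F$, while $F$ is unchanged. Now raise all noises continuously to 1. At the end, $N\tilde F=\sum f_N(\gamma_j)\ge kf_N(M)\ge N\tilde F_0$, again by Lemma 2(a). So $\tilde F$ returns to $\tilde F_0$ on the way. By Lemma 1, $F$ has strictly increased by then, which contradicts maximality.

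Finally, $u_N$ is strictly concave below $2N/(N+1)$ and strictly convex above it. Two unequal pure loads not exceeding this value could be averaged, and two pure loads exceeding it could be moved apart. Either change raises $F$ and preserves $\tilde F$. This proves 3. ∎

### 3.4 Approximations

Symbols without the subscript $N$ refer to the Poisson limit $N\to\infty$ at fixed load. With the modified Bessel functions $I_0,I_1$,
$$u(\gamma)=\tfrac\gamma2e^{-\gamma},\qquad g(\gamma)=\tfrac12\Bigl\langle\frac{1-e^{-\gamma v}}v\Bigr\rangle=\tfrac\gamma2e^{-\gamma}\bigl(I_0(\gamma)+I_1(\gamma)\bigr),\qquad f=\tfrac\gamma2-g,$$
and $\bar u=1/(2e)$. The function $f$ is strictly convex. Formulas (5) hold with Poisson tails and $\alpha=0$. The ratio $U_l/T_l=l(1-T_{l+2}/T_l)$ now increases strictly, so the convexity in Lemma 1 is *strict* in this limit.

The tangency condition $J(\gamma_*)=1/e$ becomes
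$$\frac{\gamma_*I_1(\gamma_*)}{e^{\gamma_*}-I_0(\gamma_*)}=\frac1e,$$
and $\gamma_*<1$ by Lemma 2(b). With $z_*=f(\gamma_*)$ and $\theta_*=g'(\gamma_*)/f'(\gamma_*)$, put
$$\zeta(z)=\begin{cases}\frac1{2e}+\theta_*z,&z\le z_*,\\ g(f^{-1}(z)),&z\ge z_*.\end{cases}$$
Numerically, $\gamma_*\approx0.929$, $z_*\approx0.145$ and $\theta_*\approx0.941$. The proofs do not use these values.

The function $\zeta$ is concave and continuously differentiable, and $g\le\zeta\circ f$. The first term of (5) gives $f\ge\gamma(1-e^{-\gamma})/4$, that is, $g-f\le u$. Evaluating at $\gamma_*$ shows that $\zeta'\le\theta_*\le1$. As $z\to\infty$, the Bessel asymptotics give
$$f^{-1}(z)\sim2z,\qquad\zeta(z)\sim\sqrt{z/\pi},\qquad\zeta'(z)\sim1/(2\sqrt{\pi z}).\tag{8}$$

**Corollary.** *On $[0,f_N(N/2)]$,*
$$\tfrac N{N+1}\zeta\le\zeta_N\le\tfrac{N+1}{N-1}\zeta.\tag{9}$$
*Consequently, for $N\ge k\ge2$ and $M\tilde F_0\le f_N(M)$,*
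$$\Bigl|\frac{M\hat S(\tilde F_0)}{\zeta(M\tilde F_0)}-1\Bigr|\le\frac4k .$$

*Proof.* For $0\le y\le N$,
$$0\le e^{-y}-(1-y/N)^N\le y^2e^{-y}/N\le(1-e^{-y})/N.$$
Hence $0\le g_N-g=f-f_N\le g/N$ on $[0,N/2]$. Since $\zeta'\le1$, we get $g\le\zeta(f)\le\zeta(f_N)+g/N$, and so $g_N\le\frac{N+1}{N-1}\zeta(f_N)$. In the other direction, $g\le g_N\le\zeta_N(f_N)\le\zeta_N(f)$. Also $\bar u_N\le\bar u\le\frac{N+1}N\bar u_N$.

These inequalities give (9) at zero and on the curved parts. Concavity extends them to the linear parts. The second claim follows from Theorem 1. ∎

## 4 Comparison of estimates

For $z\ge f(1)\approx0.163$, the Poisson formula of [8] coincides with $\zeta(z)/M$, so the Corollary proves it.

For $0<z<f(1)$, the distribution of [8] has $k-1$ cells of load 1 with a common noise $0<x<1$. By strict convexity, such a cell lies strictly below $\zeta$. For example, $x=1/2$ gives $z\approx0.0803$ and $s\approx0.2566$, whereas $\zeta(z)\approx0.2595$. The gap is small, but for fixed $M$ it does not vanish as $k\to\infty$. To reach the maximum at levels $z<z_*$, one must concentrate the noise in a fraction $z/z_*$ of the cells and lower their load to $\gamma_*$.

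The Vapnik–Chervonenkis estimate in the form used in [8] is equivalent to $\sqrt{2\ln2\cdot\tilde F_0(1-\tilde F_0)/M}$ for fixed $0<\tilde F_0<1/2$ and large $M$. By (8), the true maximal bias is equivalent to $\sqrt{\tilde F_0/(\pi M)}$ when $k$ is also large.

## 5 More than two classes

Let there be $L\ge2$ classes, and let each cell choose a most frequent class. Denote by $\mu_m$ the expected maximum of $m$ independent standard normal variables. Let $W_L$ be the least concave majorant on $[0,1-1/L]$ of the points
$$\bigl(1-1/m,\ \mu_m^2/m\bigr),\qquad m=1,\dots,L.$$

**Theorem 3.** *Fix $L$ and $0<\tilde F_0<1-1/L$. If $k\to\infty$ and $M\to\infty$, then*
$$\hat S(\tilde F_0)\sim\sqrt{W_L(\tilde F_0)/M}.$$
*For every $L\ge3$ and $\tilde F_0\le2/3$ one has $W_L(\tilde F_0)=9\tilde F_0/(8\pi)$.*

*Proof.* Let a cell have class probabilities $p_1\ge\dots\ge p_L$, class counts $A_i$ and decision $\hat y$. Then $\tilde r=\gamma-\mathsf E\max A_i$ and $s=\mathsf E(A_{\hat y}-\gamma p_{\hat y})\in[0,\gamma]$.

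*Upper bound.* Consider a sequence of cells with $\gamma\to\infty$ along which $\alpha$ and all $p_i$ converge. Suppose exactly $m$ of the limits equal the largest one, $q\in[1/L,1/m]$. Then $\mathsf P(\hat y\le m)\to1$ and $\tilde r/\gamma\to1-q$.

The variables $(A_i-\gamma p_i)/\sqrt\gamma$ have second moments at most 1 and a joint Gaussian limit. In this limit, the difference of any two of the first $m$ coordinates has variance $2q$. The expected maximum of a centred Gaussian vector depends only on the variances of such differences. Therefore $\limsup s/\sqrt\gamma\le\mu_m\sqrt q$.

The concave function $q\mapsto W_L(1-q)-\mu_m^2q$ is nonnegative at $1/m$ and at $1/L$, hence between them. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ such that every cell of positive load satisfies
$$s\le\sqrt\gamma\Bigl(\sqrt{W_L(\tilde r/\gamma)}+\varepsilon\Bigr)+C_\varepsilon .$$
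Summing and applying the Cauchy–Schwarz and Jensen inequalities, we get
$$\hat S(\tilde F_0)\le\bigl(\sqrt{W_L(\tilde F_0)}+\varepsilon\bigr)/\sqrt M+C_\varepsilon/M.$$

*Lower bound.* Write the point $(\tilde F_0,W)$, where $W=W_L(\tilde F_0)$, as a convex combination of the defining points with weights $\beta_m$. Give probability $(1-\varepsilon)\beta_1$ to one pure cell. For each $m\ge2$ with $\beta_m>0$, spread probability $(1-\varepsilon)\beta_m$ evenly over
$$k_m=\lfloor(k-2)\beta_m\mu_m^2/(mW)\rfloor$$
cells in which $m$ classes are equally probable.

Each such cell has $s\sim\mu_m\sqrt{\gamma/m}$. Their total is $\sum s_j\sim\sqrt{(1-\varepsilon)NkW}$, and they contribute $(1-\varepsilon)\tilde F_0+o(1)$ to $\tilde F$.

One further cell receives the remaining probability $\varepsilon$. As its class distribution varies, its contribution to $\tilde F$ covers the interval from $0$ to $\varepsilon(1-1/L)-o(1)$. So $\tilde F=\tilde F_0$ can be arranged exactly. Now let $\varepsilon\to0$.

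*The constant.* The chord from the origin to the $m$-th point has slope $\mu_m^2/(m-1)$. This equals $1/\pi$ for $m=2$ and $9/(8\pi)>0.358$ for $m=3$. For $m\ge17$ the slope is below $0.358$, because $\mu_m^2\le2\ln m$. For $4\le m\le16$ the same follows from the monotonicity of $\mu_m$ and the tables [10], by which $\mu_m^2$ is less than $1.07,\ 1.36,\ 1.61,\ 2.03,\ 2.66,\ 3.12$ for $m=4,5,6,8,12,16$ respectively. ∎

Thus a third class raises the asymptotic maximal bias by the factor $\sqrt{9/8}$. Further classes do not raise it while $\tilde F_0\le2/3$.

## 6 Confidence intervals

We return to two classes and $N\ge k$. For $z\ge0$ put
$$\gamma=\max(\gamma_*,f^{-1}(z)),\qquad t=\min(1,z/z_*),\qquad\kappa=1+\zeta'(z)=\frac1{2f'(\gamma)},$$
$$\psi(z)=z+\zeta(z)=\frac{t\gamma}2+(1-t)\bar u,$$
$$V(z)=t\kappa^2\bigl(\gamma f'(\gamma)-g(\gamma)^2\bigr)+(1-t)\bar u(1-\bar u),\qquad\sigma^2(z)=V(z)-\frac{\psi(z)^2}{\max(M,\gamma)} .$$

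These expressions come from two Poisson cells. Recall that $\operatorname{Cov}(n,\cdot)=\gamma\frac d{d\gamma}\mathsf E(\cdot)$ when $n$ is Poisson with mean $\gamma$.

- In a fair cell of load $\gamma$, the variable $\rho$ is constant, $\operatorname{Var}\tilde\rho=\gamma f'-g^2$ and $\operatorname{Cov}(\kappa\tilde\rho,n)=\gamma/2$.
- In a pure cell of load 1, $\tilde\rho=0$, the variable $\rho$ is Bernoulli with mean $\bar u$, and $\operatorname{Cov}(\rho,n)=-\bar u$.

Averaged with weights $t$ and $1-t$, the variance of $\rho-\kappa\tilde\rho$ is therefore $V$, and its covariance with $n$ is $-\psi$.

Since $\max(M,\gamma)\ge t\gamma+1-t$, the Cauchy–Schwarz inequality gives
$$\sigma^2\ge t\operatorname{Var}(\kappa\tilde\rho-n/2)+(1-t)\bar u(1-2\bar u).$$
The variance here refers to the fair cell. It is positive, continuous in $\gamma$, and equivalent to $(\frac14-\frac1{2\pi})\gamma$ at infinity. Hence $\sigma^2(z)\asymp1+z$ uniformly in $M\ge1$.

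For a confidence probability $\eta\in(0,1)$, with $\Phi$ the standard normal distribution function, define
$$\hat R=\frac1M\Bigl(\psi(M\tilde R)+\Phi^{-1}(\eta)\frac{\sigma(M\tilde R)}{\sqrt k}\Bigr),\qquad Y=\frac{\sqrt k\,\bigl(MR-\psi(M\tilde R)\bigr)}{\sigma(M\tilde R)} .$$

**Theorem 4.** *Let $k\to\infty$, with $N=N(k)\ge k$ arbitrary.*

*(a) $\inf_c\mathsf P_c(R\le\hat R)\to\eta$.*

*(b) For any sequence of levels $0\le\tilde F_0\le f_N(M)/M$, under the distributions constructed in Theorem 1, $Y$ converges in law to a standard normal variable.*

By (b), replacing $\Phi^{-1}(\eta)$ with a smaller constant violates the confidence probability at each of these levels. The proof needs a rough variance bound.

**Lemma 3.** *For any set $G$ of cells, $\operatorname{Var}\sum_G\tilde\rho_j\le2\sum_G\tilde r_j$ and $\operatorname{Var}\sum_G\rho_j\le\sum_G(5+2r_j)$.*

*Proof.* Deleting a sample point lowers $\sum_G\tilde\rho_j$ by 0 or 1. It lowers it by 1 for at most $2\sum_G\tilde\rho_j$ points. The first claim follows from the Efron–Stein inequality $\operatorname{Var}Z\le\sum_i\mathsf E(Z-Z_i)^2$, valid whenever $Z_i$ does not depend on the $i$-th point [11, Theorem 3.1].

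For the second, let $p\le1/2$ and $\Delta=\gamma(1-2p)$. Then $\rho=\gamma p+\Delta\xi$, where $\xi$ indicates that the less probable class is elected. Given the cell counts, the $\xi_j$ are independent, with means $w_{n_j}$ that are nonincreasing in $n_j$ by (4). Given $n_i$, the count $n_j$ is stochastically decreasing in $n_i$. So the $\xi_j$ have nonpositive covariances, and the variance is at most $\sum\Delta_j^2\mathsf E\xi_j$.

Bounding a minimum by a geometric mean,
$$w_n=\tfrac12\sum_m\tbinom nm\min\{p^m(1-p)^{n-m},\,p^{n-m}(1-p)^m\}\le\tfrac12x^{n/2}.$$
Hence $\mathsf E\xi\le\frac12e^{-\gamma(1-\sqrt x)}\le\frac12e^{-\Delta^2/(2\gamma)}$. If $p\ge1/4$, then $\Delta^2\mathsf E\xi\le\gamma/e\le2r$. If $p<1/4$, then $\Delta^2\mathsf E\xi\le\frac12\Delta^2e^{-\Delta/4}<5$. ∎

*Proof of Theorem 4.* Take any sequence of distributions. We pass to subsequences freely, and in particular assume that $z=M\tilde F$ has a limit in $[0,\infty]$. The quantities $\gamma,t,\kappa,\psi,V,\sigma$ are evaluated at $z$. Put $h=1+z$, $\theta=\zeta'(z)$ and $\ell(y)=\zeta(z)+\theta(y-z)$. Then $h=O(M)$, and by (8),
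$$\gamma\asymp h,\qquad\theta\asymp h^{-1/2},\qquad\ell(0)\asymp\zeta(z)\asymp\sqrt h.$$

*Step 1: deficits.* By (9), $\frac{N+1}{N-1}\ell\ge\zeta_N$ on $[0,f_N(N/2)]$. For large $k$ this also holds further on, since there $\zeta_N$ has slope $b_{N-1}/(1-b_{N-1})=O(N^{-1/2})=o(\theta)$. By (7),
$$d_j:=\tfrac{N+1}{N-1}\ell(\tilde r_j)-s_j\ge0,\qquad D:=\sum d_j=k\psi(z)-NF+O(\sqrt h).$$
We shall show that if $D/(\sqrt k\sigma)\to\delta\in[0,\infty]$, then $Y$ converges in law to $Z-\delta$, with $Z$ standard normal. For the distributions of Theorem 1, that theorem and (9) give $D=O(\sqrt h)$, so $\delta=0$. Both (a) and (b) then follow.

*Step 2: linearization.* Put $X_j=\rho_j-\kappa\tilde\rho_j$ and $X=\sum X_j$. By Lemma 3 and (6),
$$\operatorname{Var}\sum_GX_j=O\Bigl(\sum_G(1+\tilde r_j)\Bigr),\qquad\operatorname{Var}(M\tilde R)\le2z/k.\tag{10}$$
The derivative $\psi'$ is continuous and tends to 1 at infinity. Hence
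$$\psi(M\tilde R)=\psi(z)+\kappa(M\tilde R-z)+o_P(\sqrt{h/k}).$$
The functions $V,\psi,\gamma$ are continuous and asymptotically linear, so $\sigma(M\tilde R)/\sigma\to1$ in probability. Therefore
$$Y=(1+o_P(1))\frac{X-\mathsf EX-D}{\sqrt k\,\sigma}+o_P(1).$$
As $\operatorname{Var}X=O(kh)$, this settles the case $\delta=\infty$. From now on $D=O(\sqrt{kh})$. It remains to prove that $(X-\mathsf EX)/(\sqrt k\sigma)$ is asymptotically standard normal.

*Step 3: almost all cells are nearly extremal.* By (6),
$$d_j\ge\theta\tilde r_j-1-\sqrt{\tilde r_j}\ge\theta\tilde r_j/2-1-1/(2\theta),$$
so $\tilde r_j=O(h+\sqrt h\,d_j)$. Call a cell *regular* if $d_j\le k^{-1/4}\sqrt h$. There are $O(k^{3/4})$ other cells, and the sum of $1+\tilde r_j$ over them is $o(kh)$.

For regular cells, uniformly in $j$,
$$\tilde r_j=O(h),\qquad s_j=\ell(\tilde r_j)+o(\sqrt h)\asymp\sqrt h.\tag{11}$$
The first two bounds in (6) then force $\gamma_j\asymp h$. There are two cases.

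*Case 1: $z$ has a finite limit.* Any limit point of the load and noise of regular cells is a Poisson cell of positive load with $s=\ell(\tilde r)$, where $\ell$ is taken at the limit. For that load, $s-\ell(\tilde r)$ is nonpositive and strictly convex in $\tilde r$. So the limit cell is pure or fair.

If it is pure, its bias is $\ell(0)\ge\bar u$, so its load is 1. If it is fair, strict convexity of $f$ forces its load to be the limit of $\gamma$. The sum of $\tilde r_j$ over regular cells is $kz+o(k)$. Hence the share of nearly fair cells is $z/f(\gamma)+o(1)=t+o(1)$.

*Case 2: $z\to\infty$.* Along a sequence of regular cells let $\gamma_j/(2z)\to a\in(0,\infty)$ and $\Delta_j/\sqrt{\gamma_j}\to b\in[0,\infty]$. Here $\alpha_j=O(1/k)$, so $\operatorname{Var}H\sim\gamma_j$. By (1) and the central limit theorem,
$$s_j/\sqrt{\gamma_j}\to\tfrac12\mathsf E[Z\operatorname{sgn}(Z+b)]=e^{-b^2/2}/\sqrt{2\pi}.$$
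By (11), $b<\infty$, and so $\tilde r_j\sim\gamma_j/2$. Now (8) and (11) give $\sqrt a\,e^{-b^2/2}=(1+a)/2$, whence $a=1$ and $b=0$. Thus $\gamma_j\sim\gamma$ and $\Delta_j=o(\sqrt h)$ uniformly over regular cells.

In both cases, the regular cells have total load $k(t\gamma+1-t)(1+o(1))$, and this is at most $N$. Since $\gamma>1$ implies $t=1$, we get $\max(M,\gamma)\sim M$. Therefore $\sigma^2=V-\psi^2/M+o(h)$.

*Step 4: normality.* We use the classical method of conditioning a Poisson sample on its size; see Holst [12]. Replace $N$ by a Poisson variable $\nu$ of mean $N$, keeping the loads fixed. The cells become independent. Summing over regular cells,
$$\sum\operatorname{Var}X_j=k(V+o(h)),\qquad\sum\operatorname{Cov}(X_j,n_j)=-k(\psi+o(h)).$$
In each regular cell, $X_j$ and $n_j$ have third absolute central moments $O(h^{3/2})$.

In Case 1 these facts follow from continuity and the two model cells above. In Case 2, $\rho_j$ varies by at most $\Delta_j=o(\sqrt h)$, and $\tilde\rho_j=(n_j-|H_j|)/2$. The vector $(n_j-\gamma_j,H_j)/\sqrt{\gamma_j}$ tends, with all moments, to a pair of independent standard normal variables, just as in a fair cell of load $\gamma$.

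Fix $\varepsilon\in(0,1)$. Let $G$ consist of the regular cells except the $\lceil\varepsilon k\rceil$ heaviest. The cells outside $G$ have total load at least $\varepsilon N$. Put $\Xi=\sum_G(X_j-\mathsf EX_j)/\sqrt{kh}$, with Poisson expectations. By Lyapunov's theorem, along a subsequence $(\Xi,(\nu-N)/\sqrt N)$ has a centred normal limit. Its covariance matrix differs by $O(\varepsilon)$ from the limit of
$$\begin{pmatrix}V/h&-\psi/\sqrt{hM}\\-\psi/\sqrt{hM}&1\end{pmatrix}.$$

Fourier inversion gives
$$\mathsf E\bigl[e^{i\tau\Xi}\mid\nu=N\bigr]=\frac1{2\pi\sqrt N\,\mathsf P(\nu=N)}\int_{|y|\le\pi\sqrt N}\mathsf E\,e^{i\tau\Xi+iy(\nu-N)/\sqrt N}\,dy .$$
The cells outside $G$ bound the integrand in modulus by $e^{-\varepsilon N(1-\cos(y/\sqrt N))}\le e^{-2\varepsilon y^2/\pi^2}$. By dominated convergence and Stirling's formula, under the original sampling $\Xi$ has a centred normal limit with variance $\lim\sigma^2/h+O(\varepsilon)$.

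Under the original sampling, $\operatorname{Var}\Xi$ is bounded by (10). Together with the convergence in law, this gives $\mathsf E\Xi\to0$. Also by (10), the cells outside $G$ contribute to $(X-\mathsf EX)/\sqrt{kh}$ a centred term of variance $O(\varepsilon)+o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎

For example, if the classifier makes no errors on the sample, the bound is
$$\hat R=\frac kN\Bigl(\frac1{2e}+\Phi^{-1}(\eta)\sqrt{\frac1k\Bigl(\frac1{2e}-\frac{1+1/M}{4e^2}\Bigr)}\Bigr).$$

## 7 Conclusions

The maximal bias of empirical risk for the histogram classifier is described by a straight segment followed by a Bessel curve, with relative error $O(1/k)$ for all $N\ge k$. Apart from at most two cells, a worst distribution consists of equally probable noiseless cells and equally probable cells with fair labels. The same curve, with an explicit normal correction, gives an asymptotically tight confidence bound for the risk.

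Theorems 1 and 2 hold for finite samples, whereas Theorems 3 and 4 are asymptotic. We have not determined the maximal bias for three or more classes when $N/k$ stays bounded.
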